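# The Limits of Convolutional Imputation on an Unknown Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix network places a matrix on each of the $N$ nodes of a weighted graph. Sun, Yan, Donoho and Boyd complete such networks by assuming that their graph Fourier transform has low rank, and they propose learning the graph when none is given. How much can still be completed if the graph must be learned? We answer this for generic real $n\times n$ networks of spectral rank $2\le r\le n/32$, with no limit on computation. Our bounds are asymptotically sharp when $r=o(n)$. The best sampling rate over all patterns is then asymptotic to $\min\{1,\,2r/n+h(N/n^2)\}$, where $h(\alpha)=\alpha/2$ for $\alpha\le1$ and $h(\alpha)=1-1/(2\alpha)$ otherwise. For $N\ge n^2$ with $j$ unobserved nodes, identifiability of the spectral matrices has a phase transition at $j/n^2+\sqrt{4rN/n^3}=1$. Beyond $N\sim n^3/(4r)$, not one entry can be recovered. Finally, for $r=o(n/\log n)$ and $N\ge(1+\varepsilon)n^3/\lfloor r/2\rfloor$, we construct with high probability a connected graph on which Gaussian white noise has spectral rank at most $r$ and coherence $O(\log^2N)$.

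## 1. Introduction

Image stacks and collections of user profiles are naturally stored as families of related matrices. Sun, Yan, Donoho and Boyd [1] model the relations by a weighted graph, and assume that each matrix has rank at most $r$ after the graph Fourier transform. They state a recovery guarantee at sampling rate $C\mu(r/n)\log^2(Nn)$, where $\mu$ is a coherence parameter. They also consider a sampling scheme in which some nodes are never observed.

The graph is an input to their method. When there is no natural graph, their closing discussion suggests learning the Fourier basis as a unitary dictionary and judging it by its coherence. We determine how far exact recovery can be extended in that direction.

The answer depends strongly on the number of nodes. Take a generic network of $1000\times1000$ matrices with spectral rank two. If the graph is known, a suitable $0.4\%$ of the entries determines the network, whatever $N$ is. If the graph is unknown and $10^6\le N\le1.19\times10^8$, an entirely unobserved matrix is still determined up to sign by the others. For $N\ge1.32\times10^8$, even a single missing entry is undetermined.

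This paper makes three contributions, each for $r\ge2$ and $r$ small compared with $n$.

We prove a lower bound on the sampling rate for every pattern and every method, and construct patterns that match it asymptotically (Theorem 1). We locate the phase transition for unobserved nodes when $N\ge n^2$ (Theorem 2). We show that, a constant factor beyond $n^3/(4r)$ nodes, pure noise satisfies the low-rank and incoherence assumptions on an efficiently computable graph (Theorem 3).

## 2. Related work

With a known transform, the model of [1] is closely related to tensor completion by the t-SVD [2]. Transforms chosen from the data are used in [3; 4]. Our question is how many observations any such method needs if the transform is unrestricted.

A matrix network is a block term decomposition with $N$ terms and an orthogonal third factor. Uniqueness for an unconstrained third factor is studied in [5], and [6] finds low-rank matrices in the span of the slices. These approaches cannot apply to our model when $N\ge n^2$, because the slices then span all matrices. We show that orthogonality extends uniqueness to $N\sim n^3/(4r)$, including with missing nodes.

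Our main tool is the stationarity lemma of Blomenhofer and Casarotti [7], which develops ideas of Ådlandsvik and Nenashev and is extended to joins in [8]. Passing from independent tangent spaces to uniqueness follows Chiantini and Ciliberto [9] and Massarenti and Mella [10]. The dimension bounds of [7; 8] assume an irreducible representation, whereas ours has two components. This matters: our threshold is false for rank one (Proposition 4). Missing nodes also create a continuous ambiguity, which the hypotheses of [10] exclude. We handle it with a stress matrix argument like those of Connelly [11] and Singer and Cucuringu [12]. We prove all the variants that we use.

Identity (1) below is the ensemble theorem of quantum information theory [13]. There, Aubrun, Szarek and Ye [14] showed that a random state on $\mathbb C^n\otimes\mathbb C^n$ becomes separable at environment dimension $n^3$, up to logarithms. Separability does not restrict the number of terms, while we need at most $N$ real terms and a graph. Our construction uses the splitting of diagonally dominant matrices [15] in its block form [16].

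## 3. Mathematical definitions

**Matrix network.** Put $d=n^2$ and identify $E=\mathbb R^{n\times n}$ with $\mathbb R^d$. A network is an $N\times d$ array $A$ with rows $A(i)\in E$. The matrices of rank $r$ form a manifold $\mathcal X$ of dimension
$$\kappa=r(2n-r).$$

**Graph Fourier transform.** A graph has a symmetric nonnegative weight matrix $W$, with loops allowed, and degree matrix $D$. Its Fourier transform is a real orthogonal matrix $U$ whose rows are eigenvectors of $I-D^{-1/2}WD^{-1/2}$. The rows $a_1,\dots,a_N$ of $\hat A=UA$ are the *spectral matrices*.

An orthogonal $U$ is the transform of a connected graph exactly when one of its rows is, up to sign, a strictly positive vector $v$. Necessity holds because $D^{1/2}\mathbf 1$ spans the kernel of the Laplacian. For sufficiency, call the other rows $u_k$ and choose distinct $\lambda_k$ with $|\lambda_k|<\min_iv_i^2$. Then
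$$W=\operatorname{diag}(v)\Big(vv^T+\sum_k\lambda_ku_ku_k^T\Big)\operatorname{diag}(v)$$
has positive entries, degrees $v_i^2$ and transform $U$. In particular, transforms of connected graphs form an open subset of $O(N)$.

**Coherence.** Let $\nu(U)=\max|U_{ki}|$, and let $\mu(V)=(n/r)\max_i\|P_Ve_i\|^2$ for an $r$-dimensional subspace $V$. The coherence $\mu$ of [1] is at most $N\nu(U)^2\max\mu(V)$. Here $V$ ranges over the row and column spaces of the $a_k$, enlarged to dimension $r$ if necessary.

**Generic networks.** A *rank-$r$ representation* of $A$ is a pair $(U,\hat A)$ with $U\in O(N)$, $\hat A=UA$ and $\operatorname{rank}a_k\le r$ for all $k$. A property is *generic* if it holds outside a null subset of $\mathcal X^N\times O(N)$. It then holds almost surely for the Gaussian factor model of [1] and an independent $U$ with a density.

## 4. Completion problem with an unknown graph

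A set $\Omega$ of entries *determines* $A$ if no other network with a rank-$r$ representation agrees with $A$ on $\Omega$. Let $m_*$ be the least size of a set that determines a generic network, and let $p_*=m_*/(Nd)$.

Our uniqueness results exclude competitors with arbitrary orthogonal transforms. Our lower bounds produce competitors whose transforms are arbitrarily close to $U$. By openness, both remain valid if all transforms must come from connected graphs.

With $U$ known, $N\kappa$ entries suffice. The first $r$ rows and columns of all the $A(i)$ give those of every $a_k$, and these determine a generic matrix of rank $r$. The benchmark rate is therefore about $2r/n$. We do not use the guarantee of [1], which as printed cannot hold for all node rates: a flat rank-one matrix supported on an unobserved node is invisible.

With $U$ unknown, the basic invariant is
$$\Sigma=A^TA=\sum_{i=1}^NA(i)A(i)^T=\sum_{k=1}^Na_ka_k^T, \tag{1}$$
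where matrices are treated as vectors in $\mathbb R^d$. Two $N\times d$ arrays with the same Gram matrix differ by an orthogonal transformation. So $A$ has a rank-$r$ representation exactly when $\Sigma$ has a decomposition (1) with every $a_k$ of rank at most $r$.

If $j$ nodes are entirely unobserved, let $B$ be the $d\times j$ array whose columns are their matrices. Replacing $B$ by $BO$, for $O\in O(j)$, preserves $\Sigma$. This ambiguity is unavoidable. For one node it is only a sign.

## 5. Exact recovery thresholds

Throughout, $C$ and the constants in $O(\cdot)$ are absolute.

**Theorem 1.** *Let $2\le r\le n/32$ and $N\ge1$. Put $\ell=\min(N,n^2)$ and $g=N\ell-\binom{\ell+1}2$. Then*
$$\big|m_*-\min\{Nn^2,\ N\kappa+g\}\big|\le Cr\ell(\sqrt\ell+r).$$
*Every set smaller than this lower bound on $m_*$ fails to determine almost every network. In particular,*
$$p_*=\Big(1+O\big(\sqrt{r/n}\big)\Big)\min\Big\{1,\ \frac{2r}n+h\Big(\frac N{n^2}\Big)\Big\},\qquad 
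h(\alpha)=\begin{cases}\alpha/2,&\alpha\le1,\\ 1-\frac1{2\alpha},&\alpha\ge1.\end{cases}$$
*For $N\ge n^2$, the largest number of entries that can be missing is $(n^4/2-N\kappa)_++O(rn^3)$.*

A rate within logarithmic factors of $r/n$ therefore requires $N$ to be at most $nr$ times logarithmic factors. At $N=n^2$, about half of all entries are needed.

**Theorem 2.** *Let $2\le r\le n/32$. Suppose that $j$ nodes are unobserved, the others are fully observed, and either $N\ge n^2$ or $j=0$.*

*(a) Suppose that*
$$j+\sqrt{2\kappa N}\le n^2-6\kappa. \tag{2}$$
*For a generic network, every rank-$r$ representation consistent with the observations has the true spectral matrices, up to order and signs. Its unobserved matrices are the columns of $BO$ for some $O\in O(j)$.*

*(b) Suppose that $j+\sqrt{2\kappa N}\ge n^2+1$. Through a generic representation passes a smooth curve of consistent rank-$r$ representations along which the spectral matrices move.*

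*(c) Suppose that $\sqrt{2\kappa N}\ge n^2+6\kappa$. For generic $\hat A$ and every $U$, every array sufficiently close to $A$ has a rank-$r$ representation close to $(U,\hat A)$. Hence no entry is determined by the other entries.*

For $r=o(n)$, parts (a) and (b) meet on the curve $j/n^2+\sqrt{4rN/n^3}=1$.

**Proof sketch.** Full proofs are in the appendix.

- Each spectral matrix contributes $\kappa$ directions in which $\Sigma$ can move. We show that these remain independent, modulo the directions contributed by missing nodes, almost until they fill the space.
- A symmetric matrix orthogonal to all these directions acts as a stress. It must also be a stress for any competing representation.
- Differentiating this condition forces each competing spectral matrix to be a multiple of a true one.
- For $N\ge n^2$, we remove the ambiguity $O$ by observing any $i$ entries of the $i$-th missing node. This pattern matches the lower bound. For $N<n^2$, we apply it to a submatrix.

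## 6. Fitting a graph to white noise

Theorem 2(c) concerns small perturbations. With a constant factor more nodes, the model also contains data with no structure at all.

**Graph fitting algorithm.** Let $s=\lfloor r/2\rfloor$. Split the $n$ row indices into $q=\lceil n/s\rceil$ groups of size at most $s$. This splits $E$ into coordinate subspaces $E_I$ and $\Sigma$ into blocks $\Sigma_{IJ}$.

---

Graph Fitting:

**input** $A$ and $r$.

1. For each $I<J$, compute an SVD $\Sigma_{IJ}=\sum_t\sigma_tx_ty_t^T$. List the matrices $\sqrt{\sigma_t}(x_t+y_t)\in E_I\oplus E_J$.
2. For each $I$, set $R_I=\Sigma_{II}-\sum_{J\ne I}(\Sigma_{IJ}\Sigma_{JI})^{1/2}$. Add the columns of $R_I^{1/2}$ to the list.
3. Form $\hat A$ from one zero row, then the list, then zero rows.
4. Let $v$ be the normalized projection of $\mathbf 1$ onto $\ker A^T$.
5. Choose an orthogonal $U$ with $Uv=e_1$ and $UA=\hat A$.

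**output** $U$, $\hat A$ and the graph $W$ of Section 3.

---

To control coherence, we rotate the input randomly and undo the rotations before forming $W$, as specified in the appendix.

**Theorem 3.** *Fix $\varepsilon>0$. Let $n\to\infty$ with $2\le r=o(n/\log n)$, and let $A$ have independent standard normal entries.*

*(a) If $N\ge(1+\varepsilon)n^3/\lfloor r/2\rfloor$, then with probability $1-o(1)$ the algorithm returns a connected graph on which*
$$\max_k\operatorname{rank}a_k\le r,\qquad \nu(U)\le C\sqrt{\log N/N},\qquad\mu\le C\log^2N.$$
*Under the law of $A$ conditioned on this event, every estimator of an entry from all the other entries has mean squared error at least $1-o(1)$. Guessing zero achieves $1+o(1)$.*

*(b) If $N\le n^3/(4r)$, then almost surely $A$ has no rank-$r$ representation.*

**Computational complexity.** The algorithm uses $O(q^2)$ spectral decompositions of size at most $sn$, and $O(N^3)$ further arithmetic operations.

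## 7. Discussion

The assumption $r\ge2$ is necessary. In rank one, a missing node can be recovered at every network size without finding the graph.

**Proposition 4.** *Let $A$ have a real rank-one representation, and let $C_2(a)$ denote the matrix of $2\times2$ minors of $a$. Then*
$$C_2(A(1))=-\sum_{i>1}C_2(A(i)).$$
*If $A(1)$ has rank at least three, the other nodes therefore determine it up to sign.*

For higher ranks, Theorem 3 shows that low rank and low coherence on a freely learned graph need not indicate any structure. Large networks require prior restrictions on the graph.

Three questions remain open. The lower bound of Theorem 1 applies to uniform random sampling, but our matching patterns are not uniform. The uniqueness results come with no efficient recovery algorithm. Finally, for even $r$ the two bounds of Theorem 3 differ by a factor of eight.

# Appendix: Proofs

We use standard facts about semialgebraic sets [17]. Such a set either has interior points or is nowhere dense and null. A semialgebraic relation has a semialgebraic selection, which is smooth on a dense open subset of any open domain. Also, a polynomial matrix attains its maximal rank generically. In Sections A–C we assume $2\le r\le n/32$, so that
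$$n\le\kappa\le d/16,\qquad r^2\le\kappa/63.$$

## A. Tangent spaces

Let $\mathbb S=\operatorname{Sym}^2E$ be the space of symmetric $d\times d$ matrices, and write $x\cdot y=xy^T+yx^T$. This product vanishes only if a factor vanishes.

For a subspace $\mathcal B\subset E$, let $\beta(\mathcal B)$ be the span of $\mathcal B\cdot E$. It is the kernel of $\mathbb S\to\operatorname{Sym}^2(E/\mathcal B)$, so its codimension is $\binom{d-\dim\mathcal B+1}2$. A symmetric $H$ is orthogonal to it exactly when $H\mathcal B=0$.

For $a=XY^T$ with $X,Y\in\mathbb R^{n\times r}$, set
$$T_a=\{\dot XY^T+X\dot Y^T\},\qquad\tau(a)=a\cdot T_a.$$
The space $T_a$ contains $a$ and has dimension at most $\kappa$. If $a$ has rank $r$, it is the tangent space of $\mathcal X$ and $\dim\tau(a)=\kappa$. At lower rank it depends on the chosen factors.

For generic $a_k\in\mathcal X$ and $b_i\in E$, define
$$S_{N,j}=\tau(a_1)+\dots+\tau(a_N)+\beta(\mathcal B),\qquad\mathcal B=\operatorname{span}(b_1,\dots,b_j).$$

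The group $\Gamma=GL_n\times GL_n$ acts on $E$ by left and right multiplication. Under this action $\mathbb S$ is the sum of two nonisomorphic irreducible modules,
$$\mathbb S_+=\operatorname{Sym}^2\mathbb R^n\otimes\operatorname{Sym}^2\mathbb R^n,\qquad\mathbb S_-=\Lambda^2\mathbb R^n\otimes\Lambda^2\mathbb R^n.$$
Its only submodules are thus $0$, $\mathbb S_\pm$ and $\mathbb S$. Let $\mathcal C_{N,j}$ be the largest submodule contained in the generic $S_{N,j}$. It is nondecreasing in $N$ and $j$.

In the next two lemmas, $\delta=0$ if $j=0$ and $\delta=1$ otherwise. The first is a form of the stationarity lemma of [7].

**Lemma 1.** *If $Q\subset\mathbb S$ is a fixed subspace of dimension at most $w$, then generically $Q\cap S_{N,j}\subset\mathcal C_{N+w,\,j+\delta w}$.*

*Proof.* Append generic points to form the increasing chain $Q_t=Q\cap S_{N+t,\,j+\delta t}$. For some $t\le w$ we have $Q_t=Q_{t+1}$ generically. At this stage, adding one generic $a$, or one generic $b$ if $\delta=1$, leaves the intersection unchanged. By symmetry, so does then deleting an old point of the same kind.

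Replacing the points one at a time shows that $Q_t$ is the same for two independent generic choices. Hence it generically equals a fixed subspace $R$, and $R\subset S_{N+t,\,j+\delta t}$ generically. Each $\gamma\in\Gamma$ preserves genericity, so the same holds for $\gamma R$. Finitely many translates span the submodule generated by $R$. Therefore $Q_0\subset R\subset\mathcal C_{N+t,\,j+\delta t}$. ∎

**Lemma 2.** *Let $j\le d$ and $f=\lfloor(d-j)/n\rfloor$. If $S_{N+\kappa,\,j+\delta\kappa}\ne\mathbb S$ and $Nr^2<\binom n2\binom f2$, then $\mathcal C_{N,j}=0$.*

*Proof.* Otherwise $\mathcal C_{N,j}$ and $\mathcal C_{N+\kappa,\,j+\delta\kappa}$ are the same module $\mathcal M\in\{\mathbb S_+,\mathbb S_-\}$. Write $m\in\mathcal M$ as $t_0+\sum_kt_k$, with $t_0\in\beta(\mathcal B)$ and $t_k\in\tau(a_k)$.

Replace $a_k$ by a fresh generic point. The resulting copy of $S_{N,j}$ contains $m$ and every summand other than $t_k$, so it also contains $t_k$. Lemma 1 with $Q=\tau(a_k)$ gives $t_k\in\mathcal M$. Thus
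$$\mathcal M\subset\beta(\mathcal B)+\sum_k\big(\tau(a_k)\cap\mathcal M\big). \tag{3}$$

Each intersection has dimension at most $r^2$. To see this, use $\Gamma$ to take $a=\operatorname{diag}(I_r,0)$. The condition $a\cdot y\in\mathbb S_\pm$ reads
$$a_{pq}y_{uv}+y_{pq}a_{uv}=\pm(a_{pv}y_{uq}+y_{pv}a_{uq}).$$
If $(u,v)$ is outside the leading $r\times r$ block, then $r\ge2$ lets us choose $p=q\le r$ different from both $u$ and $v$. The equation becomes $y_{uv}=0$.

By (3), the image of $\mathcal M$ in $\operatorname{Sym}^2(E/\mathcal B)$ has dimension at most $Nr^2$. Among $j$-dimensional subspaces $\mathcal B$, this dimension is largest generically. Now choose $\mathcal B$ inside the matrices whose first $f$ columns vanish, which is possible since $j\le d-nf$. The image then maps onto $\operatorname{Sym}^2\mathbb R^n\otimes\operatorname{Sym}^2\mathbb R^f$ or $\Lambda^2\mathbb R^n\otimes\Lambda^2\mathbb R^f$. Its dimension is at least $\binom n2\binom f2$, a contradiction. ∎

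**Lemma 3.** *(i) Under (2), every fixed subspace of dimension at most $2\kappa$ meets the generic $S_{N,j+1}$ only in zero. In particular, the $N+1$ summands of $S_{N,j+1}$ are independent.*

*(ii) If $\sqrt{2\kappa N}\ge d+6\kappa$, then generically $S_{N,0}=\mathbb S$.*

*Proof.* (i) Put $N_1=N+2\kappa$, $j_1=j+1+2\kappa$ and $e=d-j-3\kappa$. By (2), $e-1\ge\sqrt{2\kappa N}+\sqrt6\,\kappa$. Hence
$$\binom e2>\kappa(N+3\kappa).$$
The left side is the codimension of $\beta$ for $j_1+\kappa$ independent vectors. It follows that $S_{N_1+\kappa,\,j_1+\kappa}\ne\mathbb S$.

Let $f=\lfloor(d-j_1)/n\rfloor$. Since $d-j_1\ge e\ge3n$, we have $f\ge3$ and $e<n(f+1)$. Therefore
$$N_1r^2<\frac{e^2}{126}<\frac{n^2(f+1)^2}{126}<\binom n2\binom f2 .$$
Lemma 2 gives $\mathcal C_{N_1,j_1}=0$, and Lemma 1 with $w=2\kappa$ gives the first claim. Applying it to each $\tau(a_k)$ and the remaining summands proves independence.

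(ii) Put $N_1=\lfloor\binom{d+1}2/\kappa\rfloor+1$. The hypothesis gives $N\ge N_1+2\kappa$. Also $(N_1+\kappa)r^2\le d^2/63<\binom n2^2$. If $S_{N,0}\ne\mathbb S$, Lemma 2 gives $\mathcal C_{N_1+\kappa,0}=0$. By Lemma 1, the spaces $\tau(a_1),\dots,\tau(a_{N_1})$ are then independent. This contradicts $N_1\kappa>\dim\mathbb S$. ∎

**Lemma 4.** *Assume (2). Take a generic pair $(a,\mathcal B)$, where $a=(a_1,\dots,a_N)$ and $\dim\mathcal B=j$. Hold $\mathcal B$ fixed, let $a$ vary in a small neighbourhood, and write $S=S_{N,j}$.*

*(i) If $x\cdot E\subset S$, then $x\in\mathcal B$.*

*(ii) Let $x=XY^T$, where $X,Y\in\mathbb R^{n\times r}$ depend smoothly on $a$. If $\tau(x)\subset S$ throughout the neighbourhood, then at each point $x$ is a multiple of some $a_k$.*

*Proof.* (i) Choose a further generic $b$. By the independence in Lemma 3(i),
$$x\cdot b\in S\cap\beta(\mathcal B+\mathbb Rb)=\beta(\mathcal B).$$
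So the images of $x$ and $b$ in $E/\mathcal B$ have product zero, and $x\in\mathcal B$.

(ii) Since $x\cdot x\in S$, independence gives unique smooth $y_k\in T_{a_k}$ with
$$x\cdot x\equiv\sum_ka_k\cdot y_k\pmod{\beta(\mathcal B)}. \tag{4}$$

Let $\xi=e_1e_1^T\in\mathbb R^{n\times n}$. Move $a_k$ alone along $e^{t\xi}a_k$, and differentiate (4) at $t=0$. The derivative of the left side lies in $\tau(x)\subset S$. For $l\ne k$, the $l$-th term stays in $\tau(a_l)$. We can write $y_k(t)=e^{t\xi}z(t)$ with $z(t)\in T_{a_k}$. Consequently
$$(\xi a_k)\cdot y_k+a_k\cdot(\xi y_k)\in S. \tag{5}$$

The space
$$Q=\tau(a_k)+\{(\xi a_k)\cdot y+a_k\cdot(\xi y):y\in T_{a_k}\}$$
depends only on $a_k$ and has dimension at most $2\kappa$. By Lemma 3(i), it meets the sum of the other summands of $S$ trivially. The element (5) thus lies in $\tau(a_k)$. In $E/\mathbb Ra_k$, the images of $\xi a_k$ and $y_k$ therefore have product zero. Generically the first image is nonzero, so $y_k=c_ka_k$ with $c_k$ smooth.

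Put $Z=\beta(\mathcal B)+\operatorname{span}\{a_l\cdot a_l\}$. Differentiating (4) again, now in all directions of $T_{a_k}$, gives
$$c_k\,\tau(a_k)\subset\tau(x)+Z.$$
Modulo $Z$, the spaces $\tau(a_k)$ are independent and have dimension $\kappa-1$. Since $\dim\tau(x)\le\kappa<2(\kappa-1)$, at most one $c_k$ is nonzero. By (4), $x\in\mathbb Ra_k+\mathcal B$ for some $k$.

The matrices of rank at most $r$ project to a cone of dimension at most $\kappa$ in $E/\mathbb Ra_k$. A generic $j$-dimensional subspace meets this cone only at zero, because $j+\kappa\le d-1$. Hence $x\in\mathbb Ra_k$. ∎

## B. Proof of Theorem 2

Let $\Psi$ send a representation to its observed rows. We also regard $\Psi$ as a polynomial in $U$ and the factors of the $a_k$. Changing the signs of one row of $U$ and the corresponding $a_k$ preserves $\Psi$ and exchanges the components of $O(N)$. So the generic rank of $D\Psi$ is its maximal rank over all factors and all $U$.

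Since $\mathcal X$ spans $E$, a generic $A$ has rank $\min(N,d)$. We have $B=\hat A^TU_0$, where $U_0$ consists of the columns of $U$ at the unobserved nodes.

**Part (a).** Suppose that competitors with different spectral matrices exist on a set of positive measure. Semialgebraic selection gives an open set of $\theta=(a,U)$ and a smooth choice of such a competitor $\theta'(\theta)$, including its factors. Differentiating $\Psi(\theta')=\Psi(\theta)$ gives $\operatorname{im}D\Psi(\theta)\subset\operatorname{im}D\Psi(\theta')$. The first image has maximal dimension at generic $\theta$, so
$$\operatorname{im}D\Psi(\theta)=\operatorname{im}D\Psi(\theta'). \tag{6}$$

Let $\mathcal B$ be the column space of $B$. If $j>0$, then $\hat A^T:\mathbb R^N\to E$ is onto and $B$ generically has rank $j$. The map $\theta\mapsto(a,\mathcal B)$ is then a submersion. After shrinking the open set, we may assume that $(a,\mathcal B)$ is generic, and choose a smooth slice on which $\mathcal B$ is fixed and $a$ varies freely. If $j=0$, simply fix $U$. Lemma 4 applies on this slice.

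Take $H\in S^\perp$ and set $\Lambda=AH$. Since $HB=0$, the array $\Lambda$ vanishes on the unobserved rows. For any variation of $\theta$, identity (1) gives
$$2\langle AH,\dot A\rangle=\langle H,\dot\Sigma\rangle=\sum_k\langle H,a_k\cdot\dot a_k\rangle. \tag{7}$$
The right side is zero. By (6), $\langle\Lambda,\dot A'\rangle=0$ for every variation of $\theta'$.

If $j>0$, vary $U'$ so as to rotate an observed row $i$ of $A'$ with an unobserved row $l$. This gives $A(i)^THA'(l)=0$. The same equation holds for unobserved $i$, since $HB=0$. Thus $AHB'=0$, and $HB'=0$ because $A$ has rank $d$. This holds for every $H\in S^\perp$, so Lemma 4(i) places the columns of $B'$ in $\mathcal B$.

In all cases we now have $\Lambda=A'H$. Identity (7), applied at $\theta'$, shows that $H\perp\tau(a_l')$ for every $l$. Hence $\tau(a'_l)\subset S$. By Lemma 4(ii), $a_l'=t_la_{\pi(l)}$ for some scalars $t_l$ and some map $\pi$.

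The observed rows agree, so
$$\sum_ka_ka_k^T-BB^T=\sum_la_l'a_l'^T-B'B'^T. \tag{8}$$
Reduce modulo $\beta(\mathcal B)$. Independence gives $\sum_{l:\pi(l)=k}t_l^2=1$ for every $k$. So $\pi$ is onto, hence a permutation, and $t_l=\pm1$. This contradicts the choice of $\theta'$.

The spectral matrices are therefore generically unique. Equation (8) then gives $B'B'^T=BB^T$, so $B'=BO$.

**Part (b).** Here $N\ge d$. Put $e=(d-j)_+$, so that the hypothesis gives $N\kappa>\binom{e+1}2$.

Suppose that $\Lambda$ vanishes on the unobserved rows and is orthogonal to all variations of $A$ obtained by moving only $U$. These variations are $KA$ with $K$ skew, so $\Lambda A^T$ is symmetric. Since $A$ has rank $d$, this forces $\Lambda=AH$ with $H$ symmetric. The unobserved rows give $HB=0$. Generically $B$ has rank $\min(j,d)$, so the image of $D_U\Psi$ has codimension at most $\binom{e+1}2$.

It follows that $\ker D\Psi$ contains a vector with $\dot a\ne0$. At a generic point, the constant rank theorem gives a curve in the fibre of $\Psi$ with this tangent.

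**Part (c).** By Lemma 3(ii), the map $a\mapsto\sum_ka_ka_k^T$ is a submersion at generic $a$. Also $N\ge d$, so $\Sigma$ is positive definite. For $A'$ near $A$, we can therefore write $\Sigma'=A'^TA'=\hat A'^T\hat A'$, where $\hat A'$ is near $\hat A$ and has rows of rank $r$.

The orthonormal frames $A'\Sigma'^{-1/2}$ and $\hat A'\Sigma'^{-1/2}$ are near $A\Sigma^{-1/2}$ and $UA\Sigma^{-1/2}$, respectively. Some orthogonal $U'$ near $U$ maps the first to the second. Then $U'A'=\hat A'$. ∎

## C. Proof of Theorem 1

**Lower bound.** Let $\Delta$ be the generic rank of $(a,U)\mapsto A$. The variations $KA$, with $K$ skew, span a space of dimension $\binom N2-\binom{N-\ell}2=g$ and do not move $\Sigma$. The variations of $\Sigma$ span $S_{N,0}$. Hence $\Delta\ge g+\dim S_{N,0}$.

If $|\Omega|<\Delta$, the differential of the observation map has a kernel vector with $\dot A\ne0$. At a generic point, the constant rank theorem gives a curve of distinct networks with the same observations.

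Put $N_0=\lfloor(d-6\kappa)^2/(2\kappa)\rfloor$. Then $N_0\ge d$ and $\kappa N_0\ge\binom{d+1}2-7\kappa d$. Lemma 3(i) gives $\dim S_{N,0}\ge\kappa\min(N,N_0)$. So $\Delta\ge g+N\kappa$ for $N\le N_0$, and $\Delta\ge Nd-7\kappa d$ for $N>N_0$.

**Upper bound for $N\ge d$.** Let $j=\lfloor d-6\kappa-\sqrt{2\kappa N}\rfloor$. If $j\le0$, then $N\kappa\ge\binom{d+1}2-O(\kappa d)$, and observing everything meets the bound.

Otherwise observe any $i$ entries of node $i$ for $i\le j$, and all entries of the other nodes. By Theorem 2(a), every competitor has $B'=BO$.

Generically, every square submatrix of $B=\hat A^TU_0$ is invertible. Indeed, any $i$ columns of $\hat A$ are independent, and $i$ columns of $U_0$ can be chosen to span the same space, so no minor vanishes identically. The $j$ observations at node $j$ therefore force the last column of $O$ to be $e_j$. By orthogonality $O=\operatorname{diag}(O',1)$, and descending induction gives $O=I$.

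The number of missing entries is
$$\binom d2-\binom{d-j}2\ge\binom{d+1}2-N\kappa-O(\kappa d).$$
Hence $m_*\le g+N\kappa+O(\kappa d)$. Trivially $m_*\le Nd$ as well.

**Upper bound for $N<d$.** Put $n_1=\lfloor\sqrt N\rfloor$ and $n_2=\max(n_1+1,32r)\le n$. The leading submatrices of a generic network, of any size at least $r$, form a generic network with the same $U$. We first determine the leading $n_2\times n_2$ blocks.

If $n_1<32r$, observe them entirely, at cost $O(Nr^2)$. Otherwise use the preceding pattern on the $n_1\times n_1$ blocks, and observe the rest of the $n_2\times n_2$ blocks. This costs at most
$$Nn_1^2-\binom{n_1^2+1}2+O(rN^{3/2})\le\binom N2+O(rN^{3/2}).$$

Let $A_2$ be the resulting $N\times n_2^2$ array. Since $N<n_2^2$ and $n_2\ge32r$, condition (2) holds for it with $j=0$. Every competitor thus satisfies $U'A_2=\Pi UA_2$ for a signed permutation $\Pi$. As $A_2$ has rank $N$, we get $U'=\Pi U$. The transform is now known, and the $N\kappa$ further observations of Section 4 determine $A$.

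Finally, $r\sqrt N/(N+nr)\le\frac12\sqrt{r/n}$. This gives the stated relative error for $N<d$. For $N\ge d$ the relative error is $O(r/n)$. ∎

## D. Proof of Theorem 3

**The decomposition.** The outer products of the matrices listed in step 1 for a pair $I<J$ sum to
$$\begin{pmatrix}(\Sigma_{IJ}\Sigma_{JI})^{1/2}&\Sigma_{IJ}\\ \Sigma_{JI}&(\Sigma_{JI}\Sigma_{IJ})^{1/2}\end{pmatrix}.$$
If every $R_I$ is positive semidefinite, the outer products of the full list therefore sum to $\Sigma$. Each listed matrix has at most $2s\le r$ nonzero rows. For large $n$, the length of the list is at most
$$\binom q2sn+d\le\frac{n^3}{2s}+\frac{3n^2}2<N.$$
Both $(v,A\Sigma^{-1/2})$ and $(e_1,\hat A\Sigma^{-1/2})$ are then orthonormal frames, so step 5 is possible.

**Positivity of $R_I$.** Let $A_I$ consist of the columns of $A$ belonging to $E_I$, and let $A_{-I}$ consist of the others. Let $V_I$ be an orthonormal basis of the range of $A_I$. Conditionally on $A_I$, the matrix $G=A_{-I}^TV_I$ is standard Gaussian, of size at most $d\times sn$. For a unit vector $z\in E_I$,
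$$\sum_{J\ne I}z^T(\Sigma_{IJ}\Sigma_{JI})^{1/2}z\le\sum_{J\ne I}\|\Sigma_{JI}z\|\le\sqrt{q-1}\,\|A_{-I}^TA_Iz\|\le\sqrt{n/s}\,\|G\|\,\|A_Iz\|.$$
Since $z^T\Sigma_{II}z=\|A_Iz\|^2$, it suffices that $\sigma_{\min}(A_I)\ge\sqrt{n/s}\,\|G\|$.

The singular values of a standard Gaussian $m_1\times m_2$ matrix, with $m_1\ge m_2$, lie within $\sqrt{m_2}+t$ of $\sqrt{m_1}$, except with probability $2e^{-t^2/2}$ [18]. With probability at least $1-4ne^{-sn/2}$, all $I$ therefore satisfy
$$\sigma_{\min}(A_I)\ge\sqrt N-2\sqrt{sn},\qquad\|G\|\le n+2\sqrt{sn}.$$
The required inequality follows from $N\ge(1+\varepsilon)n^3/s$ and $s=o(n)$.

**Positivity of $v$.** Let $P$ project onto the range of $A$, which is a uniform $d$-dimensional subspace. With probability $1-o(1)$ we have $\|P\mathbf 1\|^2\le2d$. Write $P\mathbf 1=(\|P\mathbf 1\|^2/N)\mathbf 1+w$. The direction of $w$ is uniform in $\mathbf 1^\perp$. By spherical concentration, with probability $1-o(1)$,
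$$\|P\mathbf 1\|_\infty\le\frac{2d}N+C\sqrt{\frac{d\log N}N}=o(1).$$
The last step uses $N\ge2n^3/r$ and $r=o(n/\log n)$. Thus $v$ is strictly positive, and $U$ is the transform of a connected graph.

**Coherence.** Take $O_0$ uniformly among the orthogonal matrices fixing $\mathbf 1$, and $O_1,O_2$ uniformly in $O(n)$, all independently. Run steps 1–5 on
$$\tilde A(i)=\sum_l(O_0)_{il}\,O_1A(l)O_2^T.$$
This array is white noise and is independent of the three rotations. From the output $(\tilde U,\tilde a_k)$, set $U=\tilde UO_0$ and $a_k=O_1^T\tilde a_kO_2$. These represent $A$, and the first row of $U$ is the vector $v$ above.

Condition on $\tilde A$. Each row of $U$ has a uniformly oriented component in $\mathbf 1^\perp$. The row and column spaces of each $a_k$, enlarged to dimension $r$ before rotating, are uniform. Spherical concentration and a union bound give, with probability $1-o(1)$,
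$$\nu(U)^2\le C\log N/N,\qquad\max\mu(V)\le C(1+\log N/r).$$
Hence $\mu=O(\log^2N)$.

**Estimation.** Let $\mathcal G$ be the success event, with failure probability at most $\eta\to0$. Before conditioning, an entry $z$ is standard normal and independent of its estimate $\hat z$. Also $\mathbf P(|z-c|>t)\ge\mathbf P(|z|>t)$ for all $c$ and $t$. For every $K>0$, it follows that
$$\mathbf E[(z-\hat z)^2\mid\mathcal G]\ge\mathbf E\min(z^2,K)-K\eta.$$
Taking $K=\eta^{-1/2}$ gives $1-o(1)$. On the other hand, $\mathbf E[z^2\mid\mathcal G]\le1/(1-\eta)$. This proves (a).

**Part (b).** If $N<d$, networks with a rank-$r$ representation form a semialgebraic set of dimension at most $N\kappa+\binom N2<Nd$. If $d\le N\le n^3/(4r)$, then $\Sigma$ has a density on $\mathbb S$, while the sums (1) form a set of dimension at most $N\kappa<\binom{d+1}2$. Both sets have probability zero. ∎

## E. Proof of Proposition 4

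Each $2\times2$ minor of $a$ is a linear function of $aa^T$. By (1), $\sum_iC_2(A(i))=\sum_kC_2(a_k)=0$.

Now suppose that $C_2(b')=C_2(b)$ and $\operatorname{rank}b\ge3$. Then $b'x\wedge b'y=bx\wedge by$ for all $x,y$. Given $bx\ne0$, choose $y,z$ with $bx,by,bz$ independent. The vector $b'x$ lies in both $\operatorname{span}(bx,by)$ and $\operatorname{span}(bx,bz)$, so $b'x=c_xbx$. The same holds for $y$ and $z$, and $c_xc_y=c_xc_z=c_yc_z=1$. Hence $c_x=\pm1$.

Thus $\mathbb R^n$ is the union of $\ker b$, $\ker(b'-b)$ and $\ker(b'+b)$. A real vector space is not a finite union of proper subspaces, so $b'=\pm b$. ∎
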